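# A short proof of optimal differentially private partition selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private GROUP BY query has to decide which of its groups may be published. When every user belongs to one group, Desfontaines, Voss, Gipson and Mandayam found the largest probability with which an $(\varepsilon,\delta)$-differentially private mechanism can publish a group of $n$ users. They obtain their formula by proving that a nonlinear recurrence is optimal and then solving it, regime by regime.

We prove the same theorem, for all parameters and with the same explicit breakpoints, without that recurrence. Adding a constant to all probabilities removes $\delta$ from the privacy constraints. The upper bound is then two applications of group privacy, and the formula is private because the tail sums of a two-sided geometric sequence change by a factor of at most $e^\varepsilon$ per step.

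## 1 Introduction

Imagine a survey that asks each respondent to type in a job title, and an analyst who wants to publish the answers that came back.

```sql
SELECT job_title
FROM survey
GROUP BY job_title
```

An unusual title can reveal that a particular person took part, so a private version of this query must suppress some rows at random. Each title is a *partition*. Since the possible titles are not known beforehand, only those present in the data can be published. How often can a title shared by $n$ people be kept?

Desfontaines, Voss, Gipson and Mandayam [DVGM22] answered this exactly. One rule is best for all $n$ at once, and it has a closed form with two breakpoints, $n_1$ and $n_2$. This note gives a simpler proof of their theorem. After a shift, the rule's privacy comes from the sequence

$$\dots,\ ae^{-2\varepsilon},\ ae^{-\varepsilon},\ a,\ b,\ be^{-\varepsilon},\ be^{-2\varepsilon},\ \dots$$

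for suitable $a$ and $b$. We need adjacent terms to be within a factor $e^\varepsilon$ of each other. Only the pair $a,b$ is in doubt, and the definition of $n_1$ settles it.

We first review the existing proofs and fix terminology. Section 2 contains the proof, which relies on no outside result. The remaining sections recover the link with noisy thresholding, work through an example, and explain where the formula comes from.

### 1.1 Prior work

Korolova et al. [KKMN09] selected partitions by thresholding counts perturbed with Laplace noise. Gopi et al. [GGK+20] formalized the general problem as private set union. Here we review only the work on the exact optimum.

**Recursive solutions.** The proof in [DVGM22] has five lemmas. The first shows that the recurrence

$$\pi(n+1)=\min\bigl(e^\varepsilon\pi(n)+\delta,\ 1-e^{-\varepsilon}(1-\pi(n)-\delta),\ 1\bigr)$$

defines a monotone, private and optimal rule. The second finds where each argument of the minimum is active, and shows that the sequence reaches $1$. The last three solve the pieces and compute the breakpoints.

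Cohen et al. [CGSS21] found the recurrence independently, and present a closed form under a simplifying integrality assumption. D'Oliveira, Médard and Sadeghi [DMS21] and Torkamani et al. [TES+23] solve it from a general starting value, again by locating the change of regime. Harrison and Manurangsi [HM26] give a short induction for the optimality of the analogous recurrence under approximate Rényi privacy. Their argument replaces the first of the five lemmas but does not give the closed form.

**Private hypothesis tests.** The work closest to ours is by Awan and Slavković [AS18], who met the same recurrence earlier in binomial testing (see also [AV23]). They identify its solutions with distribution functions of their *Tulap* law, by determining the active constraint and checking the recurrence in each regime. They pass from $\delta=0$ to $\delta>0$ by rescaling and truncating. Our shift and clipping amount to the same operation, and our two-sided sequence, once normalized, is the law of a rounded untruncated Tulap variable.

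**Differences with our approach.** The ingredients of our proof are known. Besides the above, Gu et al. [GZG+23] use the offset $\delta/(e^\varepsilon-1)$ to solve a related recurrence. Chaining privacy inequalities is standard group privacy [DMNS06], and summing pointwise ratio bounds is how one analyzes the geometric mechanism [GRS12].

Our contribution is to apply the offset to the privacy constraints themselves, so that these two standard arguments prove the whole theorem. We need no induction on a nonlinear map, no determination of the active constraint at each $n$, and no termination argument. All that remains of the analysis of regimes is the comparison of $a$ with $b$.

### 1.2 Definitions

We use the setting of [DVGM22], with $\mathbb N=\{0,1,2,\dots\}$. A database has finitely many users, each holding at most one partition from a possibly infinite universe. Two databases are *neighbors* if one is the other plus one user.

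**Definition 1 (Differential privacy).** A randomized mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if

$$\mathbb P[\mathcal M(D)\in S]\le e^\varepsilon\,\mathbb P[\mathcal M(D')\in S]+\delta$$

for all neighbors $D,D'$ and all sets $S$ of outputs.

**Definition 2 (Partition selection mechanism).** A *partition selection mechanism* maps a database to a random subset of the partitions held by its users.

**Definition 3 (Partition selection primitive).** A *primitive* is a function $\pi:\mathbb N\to[0,1]$ with $\pi(0)=0$, read as the probability of keeping a partition with $n$ users. It is $(\varepsilon,\delta)$-DP if the keep-or-drop decision is, that is, if

$$\pi(n')\le e^\varepsilon\pi(n)+\delta\qquad\text{and}\qquad 1-\pi(n')\le e^\varepsilon\bigl(1-\pi(n)\bigr)+\delta\tag{1}$$

whenever $|n-n'|=1$.

## 2 Main result

The theorem asserts optimality for every number of users simultaneously.

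**Definition 4 (Optimal primitive).** An $(\varepsilon,\delta)$-DP primitive is *optimal* if it is pointwise at least as large as every $(\varepsilon,\delta)$-DP primitive.

**Theorem 1 (General solution; [DVGM22, Theorem 1]).** *Let $\varepsilon>0$ and $\delta\in(0,1)$. Set*

$$n_1=1+\left\lfloor\frac1\varepsilon\ln\frac{e^\varepsilon+2\delta-1}{(e^\varepsilon+1)\delta}\right\rfloor,\qquad 
n_2=n_1+\left\lfloor\frac1\varepsilon\ln\left(1+\frac{e^\varepsilon-1}{\delta}\bigl(1-\pi_{\rm opt}(n_1)\bigr)\right)\right\rfloor,$$

*and write $m=n-n_1$. Then*

$$\pi_{\rm opt}(n)=\begin{cases}
\dfrac{e^{n\varepsilon}-1}{e^\varepsilon-1}\,\delta & \text{if } n\le n_1,\\[2ex]
(1-e^{-m\varepsilon})\left(1+\dfrac{\delta}{e^\varepsilon-1}\right)+e^{-m\varepsilon}\pi_{\rm opt}(n_1) & \text{if } n_1<n\le n_2,\\[2ex]
1&\text{otherwise}
\end{cases}$$

*is an optimal $(\varepsilon,\delta)$-DP primitive.*

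The cases in which a parameter vanishes can be read directly from (1).

**Theorem 2 (Special cases; [DVGM22, Theorem 2]).** *The optimal primitive is identically $0$ when $\delta=0$, and is $\min(1,n\delta)$ when $\varepsilon=0$.*

*Proof.* If $\delta=0$, then $\pi(n+1)\le e^\varepsilon\pi(n)$ forces $\pi=0$, which is private. If $\varepsilon=0$, then (1) says that $|\pi(n+1)-\pi(n)|\le\delta$, and the largest such primitive is $\min(1,n\delta)$. ∎

To prove Theorem 1, we first remove $\delta$ from (1), and then check the closed form against the resulting condition.

### 2.1 Shifted constraints

From now on, let

$$r=e^\varepsilon,\qquad c=\frac{\delta}{r-1}.$$

Call a positive sequence $s$ *smooth* if $s(n')\le r\,s(n)$ whenever $|n-n'|=1$.

**Lemma 1.** *A primitive $\pi$ is $(\varepsilon,\delta)$-DP if and only if $\pi+c$ and $1-\pi+c$ are both smooth.*

*Proof.* Since $\delta=rc-c$, the inequality $x\le ry+\delta$ is the same as $x+c\le r(y+c)$. Apply this to both parts of (1). ∎

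### 2.2 Proof of the closed-form solution

*Proof of Theorem 1.* Put $a=cr^{n_1}$ and $b=1+2c-a$.

**Rewriting the statement.** The argument of the logarithm in $n_1$ equals $\frac{1+2c}{(r+1)c}$. It exceeds $1$ because $(r+1)c=\delta+2c$, so $n_1\ge1$. By the definition of the floor,

$$r^{n_1-1}\le\frac{a+b}{(r+1)c}<r^{n_1}.$$

Multiplying by $(r+1)c$ and subtracting $a$ gives

$$a/r\le b<ra.\tag{2}$$

In particular $b\ge c$. The first two formulas for $\pi_{\rm opt}$ are the two pieces of

$$g(n)=\begin{cases}cr^n-c&\text{if } n\le n_1,\\ 1+c-br^{n_1-n}&\text{if } n\ge n_1,\end{cases}$$

which agree at $n_1$. The function $g$ increases from $g(0)=0$. The argument of the logarithm in $n_2$ equals $b/c\ge 1$, so $n_2$ is the last $n$ with $br^{n_1-n}\ge c$, that is, the last $n$ with $g(n)\le1$. Thus $\pi_{\rm opt}=\min(g,1)$, and this is a primitive.

**Upper bound.** Let $\pi$ be any $(\varepsilon,\delta)$-DP primitive. By Lemma 1, $\pi+c$ is smooth. It starts at $c$, so

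$$\pi(n)+c\le cr^n\qquad\text{for all } n.$$

Taking $n=n_1$ gives $1-\pi(n_1)+c\ge b$. Since $1-\pi+c$ is also smooth,

$$1-\pi(n)+c\ge br^{n_1-n}\qquad\text{for } n\ge n_1.$$

These two inequalities give $\pi\le g$. As $\pi\le 1$, we have $\pi\le\pi_{\rm opt}$.

**Privacy.** Consider the sequence indexed by $\mathbb Z$

$$w=\Bigl(1-\frac1r\Bigr)\cdot\Bigl(\dots,\ \frac a{r^2},\ \frac ar,\ a,\ b,\ \frac br,\ \frac b{r^2},\ \dots\Bigr),$$

with $a$ in position $n_1$. It is smooth by (2), and its sum is $a+b=1+2c$. For every $n\in\mathbb N$,

$$g(n)+c=\sum_{j\le n}w(j),\qquad 1-g(n)+c=\sum_{j>n}w(j).\tag{3}$$

Indeed, the first identity is a geometric series when $n\le n_1$, and the second is one when $n\ge n_1$. Each identity implies the other, because $w$ sums to $1+2c$.

Summing $w(j\pm1)\le r\,w(j)$ over $j\le n$, and over $j>n$, shows that both sequences in (3) are smooth. The minimum or maximum of a smooth sequence and a positive constant is again smooth. Hence

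$$\pi_{\rm opt}+c=\min(g+c,\ 1+c)\qquad\text{and}\qquad 1-\pi_{\rm opt}+c=\max(1-g+c,\ c)$$

are smooth, and $\pi_{\rm opt}$ is $(\varepsilon,\delta)$-DP by Lemma 1. ∎

### 2.3 Optimality among all mechanisms

A mechanism gains nothing by looking at all partitions together. For completeness we include this consequence, with the reduction used in [DVGM22]. Write $n_q$ for the number of users who hold partition $q$.

**Theorem 3 ([DVGM22, Theorem 3]).** *Let $\mathcal M_{\rm opt}$ keep each partition $q$ independently with probability $\pi_{\rm opt}(n_q)$. Then $\mathcal M_{\rm opt}$ is $(\varepsilon,\delta)$-DP. Moreover, $\mathbb E|\mathcal M(D)|\le\mathbb E|\mathcal M_{\rm opt}(D)|$ for every $(\varepsilon,\delta)$-DP partition selection mechanism $\mathcal M$ and every database $D$.*

*Proof.* Neighboring databases differ in at most one count, and by one. The decisions about the other partitions have the same law under both databases and are independent of the affected decision. Conditioning on them reduces the privacy of $\mathcal M_{\rm opt}$ to that of $\pi_{\rm opt}$.

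Now fix $\mathcal M$, $D$ and $q$. Delete the users who hold $q$, then put them back one at a time, continuing with new users who hold $q$. This gives databases $D_0,D_1,\dots$ with $D_{n_q}=D$. The function $n\mapsto\mathbb P[q\in\mathcal M(D_n)]$ vanishes at $0$ and satisfies (1). Therefore $\mathbb P[q\in\mathcal M(D)]\le\pi_{\rm opt}(n_q)$, and it remains to sum over $q$. ∎

## 3 Thresholding interpretation

The sequence $w$ also describes how to run the optimal rule. Remove mass $c$ from each end of $w$, splitting a term if necessary. By (3), what remains is a probability law with distribution function $\pi_{\rm opt}$. So the rule draws a threshold from this law and keeps the partition if its count reaches that threshold. The thresholding theorem of [DVGM22] is the case $b=a/r$.

**Theorem 4 (Noisy thresholding; [DVGM22, Theorem 5]).** *Let $\varepsilon>0$ and $\delta\in(0,1)$, and suppose that $k=\frac1\varepsilon\ln\frac{e^\varepsilon+2\delta-1}{(e^\varepsilon+1)\delta}$ is an integer. Let $X$ take values in $\{-k,\dots,k\}$, with $\mathbb P[X=x]$ proportional to $e^{-\varepsilon|x|}$. Then $\pi_{\rm opt}(n)=\mathbb P[n+X\ge k+1]$ for all $n\in\mathbb N$.*

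*Proof.* Here $n_1=k+1$, and the left inequality in (2) is an equality. Hence $w(j)$ is proportional to $r^{-|j-k-1|}$. By (3), the terms with $j\le0$ have total mass $c$. By symmetry, so do those with $j\ge2k+2$. Removing both leaves the law of $k+1-X$, so $\pi_{\rm opt}(n)=\mathbb P[k+1-X\le n]$. ∎

## 4 Numerical example

Take $e^\varepsilon=2$ and $\delta=1/18$, so that $n_1=3$ and $n_2=6$. In units of $1/72$, we have $c=4$, $a=32$ and $b=48$, and the sequences in the proof are as follows.

| $n$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $w(n)$ | 2 | 4 | 8 | 16 | 24 | 12 | 6 | 3 |
| $g(n)+c$ | 4 | 8 | 16 | 32 | 56 | 68 | 74 | 77 |
| $1-g(n)+c$ | 76 | 72 | 64 | 48 | 24 | 12 | 6 | 3 |
| $\pi_{\rm opt}(n)$ | 0 | 4 | 12 | 28 | 52 | 64 | 70 | 72 |

The row $g+c$ doubles until $n=3$, and the row $1-g+c$ halves from then on. This is why no private rule can do better. The row $w$ doubles or halves at every step except the one from $16$ to $24$, which is the only ratio that the privacy argument has to check.

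## 5 Discussion

**Finding the formula.** We presented the proof as a verification, but it also derives the answer. The upper bound is valid with any index in place of $n_1$. The privacy argument needs that index to make $a$ and $b$ differ by a factor of at most $r$, and solving (2) gives the stated $n_1$. The second breakpoint plays no part in either argument. It only records where $g$ passes $1$.

**Relation to pure differential privacy.** Lemma 1 says that $\pi$ is $(\varepsilon,\delta)$-DP exactly when keeping a partition with probability $(\pi+c)/(1+2c)$ is $(\varepsilon,0)$-DP. This explains why tools for pure privacy suffice.

**Multiple partitions per user.** The proof uses the fact that one user affects a single decision with two outcomes. When a user affects several partitions, there are further constraints on the joint decisions. Like Theorem 1 itself, our argument does not address that setting.

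## 6 Conclusion

We proved the optimal partition selection theorem of [DVGM22] in full, without setting up or solving its recurrence. Once probabilities are shifted by $\delta/(e^\varepsilon-1)$, the closed form is a group privacy bound. That bound is attained because two geometric sequences meet at terms within a factor $e^\varepsilon$ of each other.
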